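# The Price of Hindsight: Minimax Rates for In-Context Reinforcement Learning via Supervised Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised pretraining teaches a sequence model to make decisions in context by having it predict expert actions along logged trajectories. With $n$ trajectories of length $T$, covering number $\mathcal N$ and distribution ratio $\mathcal R$, Lin, Bai and Mei bound the resulting reward gap by order $T^2\sqrt{\mathcal R\log\mathcal N/n}$. This paper determines the optimal rate. First, we show that the same estimator, under the same assumptions, has gap $T^{3/2}\sqrt{\mathcal R\log\mathcal N/n}$. Second, we introduce a number $\kappa\in[1,T]$ that measures the correlation of labels along a trajectory, and give an estimator that attains $T\sqrt{\kappa\mathcal R\log\mathcal N/n}$ without knowing $\kappa$. Third, we prove that for $\mathcal R\ge2$ no learner can improve either worst-case rate, even when every label is an optimal action. The upper and lower bounds agree up to universal constants, including in the confidence level and the approximation error, and they extend to distribution shifts with $\mathcal R=\infty$.

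## 1 Introduction

A transformer pretrained on many decision problems can learn a new one from the interaction history in its prompt. This ability is called in-context reinforcement learning (ICRL). Two supervised methods are commonly used to obtain it. Algorithm Distillation (Laskin et al., 2022) predicts the actions of a learning algorithm. The Decision-Pretrained Transformer (DPT; Lee et al., 2023) predicts the optimal actions of the environment that produced the trajectory.

Lin, Bai and Mei (2024, Theorem 6) gave one guarantee covering both methods. If the model class has per-round approximation error $\varepsilon_{\sf real}$, then with probability $1-\delta$ the expected cumulative reward of the pretrained model differs from that of its target by at most
$$
cT^2\sqrt{\mathcal R}\Big(\sqrt{\log(\mathcal NT/\delta)/n}+\sqrt{\varepsilon_{\sf real}}\Big).\tag{1}
$$
When the expert collects the data itself, the statistical term is now known to be linear in $T$ (Foster et al., 2024). That argument treats the training loss as the log-likelihood of a trajectory. It does not apply to DPT, where another algorithm collects the data and the labels are assigned in hindsight. In a bandit with a fixed action set, for instance, all $T$ labels of a trajectory are the same arm. This leads to the question:

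<p align="center"><i>What do hindsight labels and off-policy data cost in supervised pretraining?</i></p>

We answer it up to universal constants. In particular, the optimal exponent of $T$ in (1) is $3/2$ for both terms.

**Summary of contributions and paper outline**

- We improve (1) by a factor $\sqrt T$, keeping its estimator and assumptions (Section 3.1). We also replace the distribution ratio by a modulus that remains informative when $\mathcal R$ is infinite.
- We construct an estimator that adapts to the correlation of the labels (Section 3.2). Its statistical error scales as $T$ for independently drawn labels, as $T^{5/4}$ up to logarithms for DPT in a family of linear bandits, and never worse than $T^{3/2}$. We also derive regret bounds with a $1/n$ pretraining term (Section 3.3).
- We prove matching lower bounds against all learners (Section 4). The learners may use the logged rewards and may leave the model class.

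### 1.1 Related work

**Theory of in-context reinforcement learning.** The framework and the bound (1) are due to Lin, Bai and Mei (2024), which is the closest earlier work. A recent survey reports their bound (Run and Ding, 2026). Y. Lin et al. (2026) analyze Bellman-style pretraining and also obtain a $T^2$ term. Simchowitz et al. (2021) study the related sensitivity of Thompson sampling to its prior. We know of no earlier improvement of (1) in its full generality, and of no matching lower bound.

**Horizon in imitation learning.** Foster et al. (2024) give sharp and variance-dependent bounds for log-loss cloning of expert trajectories. Rohatgi et al. (2025) and Xu et al. (2026) treat misspecification in that setting. Sriraman et al. (2026) study noisy experts, and Liu et al. (2026) study teachers that reveal probabilities. None of these models allows labels that are correlated through a hidden environment. On expert trajectories, our statistical rate is that of Foster et al., and we claim nothing new there.

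**Techniques.** Our comparison of trajectory laws (Lemma 10) belongs to the theory of Hellinger processes (Kabanov et al., 1986), and its proof is a domination argument in the manner of Lenglart (1977). Related chain rules appear in Jayram (2009) and Foster et al. (2021). Our adaptive estimator combines robust Hellinger tests (Baraud et al., 2017; Suresh, 2021) with median-of-means tournaments (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Liu et al. (2026) also cap a cumulative local divergence at one. Tail-based measures of distribution shift appear in Chatterjee and Diaconis (2018), and transfer moduli in Hanneke and Kpotufe (2024). To make logged rewards uninformative in the lower bound, we adapt a device of Robins and Ritov (1997).

## 2 Framework for In-Context Reinforcement Learning

We work in the setting of Lin, Bai and Mei (2024). An environment $M$ is drawn from a prior $\Lambda$. It specifies transition and reward kernels for $T$ rounds. Action sets are finite and $|r_t|\le1$. Write $D_t=(s_1,a_1,r_1,\dots,s_t,a_t,r_t)$, and call $H_t=(D_{t-1},s_t)$ the history. An *algorithm* $\pi$ draws $a_t\sim\pi(\cdot\mid H_t)$. It induces a law $\mathbb P^\pi$ of $(M,D_T)$ and has value $J(\pi)=\mathbb E^\pi\sum_t r_t$.

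**Pretraining data.** A *context algorithm* $\pi_0$ generates $D_T$. An expert, who may see $M$ and all of $D_T$, then supplies labels $\bar a_1,\dots,\bar a_T$. The learner receives $n$ independent records $(D_T^i,\bar a^i_{1:T})$. Its target is the *reduced expert*
$$
\pi_\star(a\mid H_t)=\Pr(\bar a_t=a\mid H_t),
$$
of which we fix a version. We write $\mathbb P_\star,\mathbb E_\star$ for the law and expectation under $\pi_\star$, and $\mathbb P_0,\mathbb E_0$ for those of a record. An *instance* consists of a prior, a context algorithm and an expert.

**Three kinds of expert.** In *distillation*, the labels are drawn from an algorithm, independently given $D_T$, or are the logged actions themselves. In *DPT*, $\bar a_t$ is an optimal action of $M$ at $s_t$, and $\pi_\star$ is Thompson sampling. In *approximate DPT*, the optimal action is estimated from $D_T$.

**Distances.** Let $\mathrm D_{\rm H}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, and let $\mathrm D_{\rm TV}\in[0,1]$ be total variation. For two algorithms, define
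$$
S(\pi,\pi')=\sum_{t=1}^T\mathrm D_{\rm H}^2\big(\pi(\cdot\mid H_t),\pi'(\cdot\mid H_t)\big),\qquad
\mathsf d(\pi,\pi')=\sqrt{\mathbb E_0[1\wedge S(\pi,\pi')]}.
$$
By Minkowski's inequality, both $\mathsf d$ and $\sqrt{\mathbb E_0S}$ satisfy the triangle inequality. The letter $c$ denotes positive universal constants.

## 3 Statistical analysis of supervised pretraining

Given a class $\{\pi_\theta\}_{\theta\in\Theta}$, supervised pretraining returns
$$
\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\sum_{t=1}^T\log\pi_\theta(\bar a_t^i\mid H_t^i).\tag{2}
$$

### 3.1 Main result

The covering number, the distribution ratio and the realizability assumption below are those used in (1).

**Definition 1 (Covering number).** Let $\Theta_0\subseteq\Theta$ be a smallest set with the following property. For each $\theta\in\Theta$, some $\theta_0\in\Theta_0$ has log-probabilities within $(nT)^{-2}$ of those of $\pi_\theta$, at every history and action. Two zero probabilities count as equal. We put $\mathcal N=|\Theta_0|$ and assume it is finite.

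**Definition 2 (Distribution ratio and shift modulus).** Let
$$
W=\prod_{t=1}^T\frac{\pi_\star(a_t\mid H_t)}{\pi_0(a_t\mid H_t)}\in[0,\infty].
$$
The distribution ratio is $\mathcal R=\mathbb E_\star W$. The shift modulus is
$$
\Psi(u)=\sup\big\{\mathbb E_\star g(D_T):\ 0\le g\le1,\ \mathbb E_0\,g(D_T)^2\le u^2\big\}.
$$

Lemma 9 shows that $\Psi(u)\le\sqrt{\mathcal R}\,u$, and that $\Psi(u)\le\sqrt C\,u+\mathbb P_\star(W>C)$ for every $C$. Thus $\Psi(u)\to0$ as $u\to0$ whenever $\mathbb P_\star$ is absolutely continuous with respect to the logged law, even if $\mathcal R=\infty$.

**Assumption 1 (Approximate realizability).** Some $\theta^*\in\Theta$ satisfies, for every $t\le T$,
$$
\log\mathbb E_0\Big[\frac{\pi_\star(\bar a_t\mid H_t)}{\pi_{\theta^*}(\bar a_t\mid H_t)}\Big]\le\varepsilon_{\sf real}.
$$

**Theorem 3 (Performance gap of supervised pretraining).** *Suppose Assumption 1 holds. Let $\delta\in(0,1/2]$ and*
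$$
u^2=T\Big(\frac{\log(\mathcal N/\delta)}n+\varepsilon_{\sf real}\Big).
$$
*With probability at least $1-\delta$, the solution of (2) satisfies $\mathsf d(\pi_\star,\pi_{\hat\theta})\le cu$, $\mathrm D_{\rm TV}(\mathbb P_\star,\mathbb P^{\pi_{\hat\theta}})\le c\Psi(u)$, and*
$$
|J(\pi_{\hat\theta})-J(\pi_\star)|\le cT\,\Psi(u)\le cT^{3/2}\sqrt{\mathcal R}\Big(\sqrt{\frac{\log(\mathcal N/\delta)}n}+\sqrt{\varepsilon_{\sf real}}\Big).\tag{3}
$$

Appendix C.1 gives the proof. The class is arbitrary, so the theorem applies to the transformer classes whose covering numbers Lin, Bai and Mei computed.

The gain comes from adding the per-round errors in squares before changing measure. If $W$ is bounded, a Hellinger chain rule suffices for this. If only $\mathcal R$ is bounded, that route gives the slower rate $n^{-1/4}$. We instead bound total variation by the first moment of $1\wedge\sqrt S$, to which Cauchy–Schwarz applies without that loss.

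### 3.2 Adapting to the correlation of the labels

The factor $T$ in the statistical part of $u^2$ allows for all $T$ labels to carry the same noise. The next quantity measures how far this actually happens.

**Definition 4 (Label correlation).** Let $\kappa$ be the smallest number in $[1,\infty)$ such that
$$
\mathbb E_0\Big(\sum_t\xi_t\Big)^2\le\kappa\Big(\sum_t\mathbb E_0\xi_t^2+\frac1n\Big)
$$
for all functions $\xi_t=\xi_t(H_t,\bar a_t)\in[-1,1]$ with $\mathbb E_0[\xi_t\mid H_t]=0$.

Cauchy–Schwarz gives $\kappa\le T$.

**A stopped tournament.** For $\theta,\theta'\in\Theta_0$, put $p_t=\pi_\theta(\cdot\mid H_t)$ and $p_t'=\pi_{\theta'}(\cdot\mid H_t)$. With the convention $0/0=0$, define
$$
\phi_t(a)=\frac{p'_t(a)-p_t(a)}{p'_t(a)+p_t(a)},\qquad
\Delta_t=\frac12\sum_a\frac{(p_t'(a)-p_t(a))^2}{p_t'(a)+p_t(a)},\qquad
I_t=\mathbf 1\Big\{\sum_{s<t}\Delta_s\le1\Big\}.
$$
A record receives the score $Z(\theta,\theta')=\sum_tI_t\phi_t(\bar a_t)$. Thus a comparison stops once the two candidates have differed by a constant total amount.

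Let $B$ be the smallest odd integer at least $8\log(\mathcal N/\delta)$. Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ records, and let $\widehat Z(\theta,\theta')$ be the median of the block averages of $Z(\theta,\theta')$. The estimator is
$$
\tilde\theta\in\arg\min_{\theta\in\Theta_0}\max_{\theta'\in\Theta_0}\widehat Z(\theta,\theta').\tag{4}
$$
If $n<B$, choose $\tilde\theta$ arbitrarily. The estimator uses no knowledge of $\kappa$, $\Psi$ or $\pi_0$.

**Theorem 5 (Performance gap of the tournament).** *Let $\delta\in(0,1/2]$ and*
$$
\varepsilon_{\rm H}=\inf_{\theta\in\Theta}\mathbb E_0S(\pi_\star,\pi_\theta),\qquad u^2=\frac{\kappa\log(\mathcal N/\delta)}n+\varepsilon_{\rm H}.
$$
*With probability at least $1-\delta$, we have $\mathsf d(\pi_\star,\pi_{\tilde\theta})\le cu$, $\mathrm D_{\rm TV}(\mathbb P_\star,\mathbb P^{\pi_{\tilde\theta}})\le c\Psi(u)$, and*
$$
|J(\pi_{\tilde\theta})-J(\pi_\star)|\le cT\,\Psi(u)\le cT\sqrt{\mathcal R}\Big(\sqrt{\frac{\kappa\log(\mathcal N/\delta)}n}+\sqrt{\varepsilon_{\rm H}}\Big).\tag{5}
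$$
*Assumption 1 is not required. When it holds, $\varepsilon_{\rm H}\le T\varepsilon_{\sf real}$.*

Appendix C.2 gives the proof.

### 3.3 Implications in special cases

**Proposition 6 (Bounds on the label correlation).**

*(a) If $\bar a_t$ has conditional law $\pi_\star(\cdot\mid H_t)$ given $(H_t,\bar a_1,\dots,\bar a_{t-1})$ for every $t$, then $\kappa=1$.*

*(b) Consider a rule that, given $H_t$, either predicts $\bar a_t$ or abstains. Suppose that with probability at least $1-1/(nT^2)$ it abstains at most $K$ times and makes no mistake. Then $\kappa\le\max\{2K,6\}$.*

*(c) Consider DPT in a linear bandit whose parameter $w$ has an arbitrary prior on the unit sphere of $\mathbb R^d$, with $d\ge3$. Each round offers $A$ fresh independent actions, uniform on the sphere, and $r_t$ has mean $\langle a_t,w\rangle$. For every context algorithm, $\kappa\le C_{d,A}\sqrt{T\log(2nT)}$.*

Appendix C.3 gives the proof. The hypothesis of (b) is a "knows what it knows" guarantee in the sense of Li et al. (2008).

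**Distillation.** Part (a) applies. The statistical term in (5) is $T\sqrt{\mathcal R\log(\mathcal N/\delta)/n}$, whichever algorithm collected the trajectories.

**Decision-Pretrained Transformer.** In the bandits of part (c), the statistical term in (5) scales as $T^{5/4}$, up to logarithms. When the target has small regret, the dependence on $n$ also improves. The next bound is an off-policy counterpart of the variance-dependent bounds of Foster et al. (2024), and is proved in Appendix C.4.

**Proposition 7 (Fast rate for regret).** *For every function $F(M,D_T)\in[0,F_{\max}]$, every algorithm $\pi$ and every $C>0$,*
$$
\mathbb E^\pi F\le2\,\mathbb E_\star F+16F_{\max}\big(C\,\mathsf d(\pi_\star,\pi)^2+\mathbb P_\star(W>C)\big).
$$

For example, let $F\in[0,2T]$ be the pseudo-regret of a bandit. Suppose each logged trajectory comes from Thompson sampling with probability $\alpha$, so that $W\le1/\alpha$. By Theorem 3, with probability at least $1-\delta$,
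$$
\mathrm{Regret}(\pi_{\hat\theta})\le2\,\mathrm{Regret}(\pi_\star)+\frac{cT^2}\alpha\Big(\frac{\log(\mathcal N/\delta)}n+\varepsilon_{\sf real}\Big).
$$
The statistical term falls to order $\sqrt T$ once $n\gtrsim T^{3/2}\log(\mathcal N/\delta)/\alpha$. Using (1) with $\mathcal R\le1/\alpha$ requires $T^3$ in place of $T^{3/2}$.

**Approximate DPT.** Suppose that, in every round, the expected KL divergence of the label distribution given $D_T$ from the posterior of the optimal action given $D_T$ is at most $\varepsilon_{\sf approx}$. Joint convexity of KL gives $\mathsf d(\pi_\star,\pi_{\rm TS})^2\le T\varepsilon_{\sf approx}$, where $\pi_{\rm TS}$ is Thompson sampling. Combine this with Theorem 3, and apply (7) below with $\pi_{\rm TS}$ as the target. With probability at least $1-\delta$,
$$
|J(\pi_{\hat\theta})-J(\pi_{\rm TS})|\le cT^{3/2}\sqrt{\mathcal R_{\rm TS}}\Big(\sqrt{\log(\mathcal N/\delta)/n}+\sqrt{\varepsilon_{\sf real}}+\sqrt{\varepsilon_{\sf approx}}\Big),
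$$
where $\mathcal R_{\rm TS}$ is the distribution ratio of $\pi_{\rm TS}$ to $\pi_0$. This improves Proposition 7 of Lin, Bai and Mei by a factor $\sqrt T$.

## 4 Minimax lower bounds

A *learner* is any randomized map from $n$ records to an algorithm $\hat\pi$. It may depend on the model class and on the family of instances, and $\hat\pi$ need not belong to the class.

Call $\psi:[0,\infty)\to[0,1]$ *admissible* if it is concave, nondecreasing, and satisfies $\psi(u)\ge1\wedge\sqrt2u$. The main example is $\psi(u)=1\wedge\sqrt R\,u$ with $R\ge2$. For this choice, Lemma 9 shows that $\Psi\le\psi$ is equivalent to $\mathcal R\le R$.

**Theorem 8 (Lower bounds).** *Fix $T\ge8$, $n\ge1$, $N\ge2$, $\delta\in(0,1/16]$, $\varepsilon\ge0$, $\kappa_0\in[1,T]$ and an admissible $\psi$. Put*
$$
u_0^2=\frac{\kappa_0\log(N/\delta)}n+T\varepsilon .
$$
*For each part below, there are a class of at most $N$ algorithms and a finite family of DPT instances with the stated property. Every instance has at most two actions per round, and satisfies $\Psi\le\psi$, $\kappa\le\kappa_0$, and Assumption 1 with $\varepsilon_{\sf real}=\varepsilon$.*

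*(a) For every learner, on some instance, with probability at least $\delta$,*
$$
J(\pi_\star)-J(\hat\pi)\ge cT\,\psi(u_0).
$$

*(b) Let $\kappa_0=T$. All instances share the same context algorithm and the same function $J$. Yet for every learner, on some instance, with probability at least $\delta$,*
$$
|J(\pi_\star)-J(\hat\pi)|\ge cT\,\psi(u_0).
$$

Appendix D gives the proof. Theorems 5 and 8 show that the minimax gap is of order $T\psi(u_0)$. In particular, under the hypotheses of (1) with $\mathcal N\le N$ and $\mathcal R\le R$, where $R\ge2$, the minimax gap is
$$
\Theta\bigg(\min\Big\{T,\ T^{3/2}\sqrt R\Big(\sqrt{\frac{\log(N/\delta)}n}+\sqrt{\varepsilon_{\sf real}}\Big)\Big\}\bigg),
$$
and the estimator (2) attains it. Part (b) shows that this rate persists when the learner is told the logging probabilities and the value of every algorithm.

The construction rests on an asymmetry between training and deployment. A record reveals one hidden sign, repeated in $m$ labels. Thompson sampling draws that sign afresh in each of the $m$ rounds. A bias of order $m^{-1/2}$ therefore changes its behavior by a constant, while a record carries only order $1/m$ information about the bias.

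## 5 Conclusions

The worst-case reward gap of supervised pretraining grows as $T^{3/2}$, and log-likelihood maximization is minimax optimal. Relative to distillation, hindsight labels multiply the worst-case number of trajectories needed by the label correlation $\kappa$. A stopped tournament attains the optimal rate for all values of $\kappa$ simultaneously. Appendix A describes what these results leave open.

## A Limitation and discussion

**Scope of the lower bounds.** The hard instances are purpose-built finite-horizon environments with finite model classes. Particular bandits or architectures may be easier, as Proposition 6(c) illustrates. We do not determine the minimax rate as $\mathcal R\downarrow1$, where the logged actions themselves become useful labels.

**Known logging probabilities.** Theorem 8(a) hides the context algorithm, and Theorem 8(b) concerns the absolute gap. Neither rules out a better rate for a learner that knows $\pi_0$ and only needs to do at least as well as $\pi_\star$. Pessimistic importance weighting (Gabbianelli et al., 2024) is available in that situation.

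**Computation.** The estimator (4) searches over pairs in a cover. We do not know whether a tractable training loss adapts to $\kappa$.

## B Technical preliminaries

We use the following standard inequalities, valid for probability measures $P,Q$ and events $E$ (see Tsybakov, 2009, Chapter 2):
$$
\mathrm D_{\rm H}^2\le\mathrm{KL}\le\chi^2,\qquad \tfrac12\mathrm D_{\rm H}^2\le\mathrm D_{\rm TV}\le\tfrac12\sqrt{\chi^2},
$$
$$
P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{6}
$$

**Lemma 9 (Properties of the shift modulus).**

*(a) $\Psi$ is nondecreasing, and $\Psi(Ku)\le K\Psi(u)$ for $K\ge1$.*

*(b) $\Psi(u)\le\sqrt C\,u+\mathbb P_\star(W>C)$ for every $C>0$.*

*(c) $\mathcal R\le R$ if and only if $\Psi(u)\le\sqrt R\,u$ for all $u\ge0$.*

*Proof.* Monotonicity is immediate, and the rest of (a) follows on replacing $g$ by $g/K$.

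For $g\ge0$ we have $\mathbb E_\star[g\mathbf 1\{W<\infty\}]=\mathbb E_0[gW]$. Hence
$$
\mathbb E_\star[g\mathbf 1\{W\le C\}]\le\sqrt{\mathbb E_\star[g^2\mathbf 1\{W\le C\}]}\le\sqrt{C\,\mathbb E_0g^2},
$$
which proves (b).

If $\mathcal R\le R$, then $\mathbb E_0W^2=\mathcal R$, and Cauchy–Schwarz gives the bound in (c). Conversely, that bound implies $\mathbb E_\star g\le\sqrt{R\,\mathbb E_0g^2}$ for all bounded $g\ge0$, and so $\mathbb P_\star(W=\infty)=0$. For $g=W\wedge C$ we have $\mathbb E_0g^2\le\mathbb E_\star g$, and therefore $\mathbb E_0g^2\le R$. Let $C\to\infty$. ∎

**Lemma 10 (Comparison of trajectory laws).** *For any two algorithms $\pi,\pi'$, with $S=S(\pi,\pi')$,*
$$
\mathrm D_{\rm TV}(\mathbb P^\pi,\mathbb P^{\pi'})\le4\,\mathbb E^\pi[1\wedge\sqrt S],\qquad
\mathrm D_{\rm H}^2(\mathbb P^\pi,\mathbb P^{\pi'})\le8\,\mathbb E^\pi[1\wedge S].
$$

*Proof.* All expectations are under $\mathbb P^\pi$. Let $\lambda_t$ be the $t$-th summand of $S$, and let $S_t=\sum_{s\le t}\lambda_s$. Define
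$$
y_t=\sqrt{\pi'(a_t\mid H_t)/\pi(a_t\mid H_t)},\qquad Y_t=\prod_{s\le t}y_s .
$$
The variables $S_t$ and $Y_{t-1}$ are functions of $H_t$. Moreover,
$$
\mathbb E[y_t\mid H_t]=1-\lambda_t/2,\qquad \mathbb E[y_t^2\mid H_t]\le1.
$$
The absolutely continuous part of $\mathbb P^{\pi'}$ has density $Y_T^2$. Therefore $\mathrm D_{\rm TV}=\mathbb E(1-Y_T^2)_+$ and $\mathrm D_{\rm H}^2=2\,\mathbb E(1-Y_T)$.

For every $x\ge0$,
$$
\mathbb E[(1-xy_t)_+^2\mid H_t]\le(1-x)_+^2+\lambda_t .
$$
Indeed, for $x\le1$, expanding $(1-xy_t)^2$ gives the bound $(1-x)^2+x\lambda_t$. For $x>1$, the left side is at most its value at $x=1$.

Fix $b>0$ and put $X_t=(1-bY_t)_+^2$. For a bounded nonincreasing function $\omega\ge0$, the last inequality yields
$$
\mathbb E[X_t\omega(S_t)]\le\mathbb E[X_{t-1}\omega(S_{t-1})]+\mathbb E[\lambda_t\omega(S_t)].
$$
Summing over $t$ gives
$$
\mathbb E[X_T\,\omega(S)]\le X_0\,\omega(0)+\mathbb E\int_0^S\omega(s)\,ds .
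$$

*Total variation.* Take $b=1$ and $\omega(s)=(s+\eta)^{-1/2}\mathbf 1\{s\le1\}$, with $\eta>0$. Then $\mathbb E[X_T\omega(S)]\le2\,\mathbb E[1\wedge\sqrt S]$. By Cauchy–Schwarz,
$$
\big(\mathbb E[\sqrt{X_T}\,\mathbf 1\{S\le1\}]\big)^2\le2\,\mathbb E[1\wedge\sqrt S]\cdot\mathbb E[\sqrt{S+\eta}\,\mathbf 1\{S\le1\}].
$$
Let $\eta\downarrow0$ and use $(1-Y_T^2)_+\le1\wedge2\sqrt{X_T}$. This gives
$$
\mathrm D_{\rm TV}\le2\sqrt2\,\mathbb E[1\wedge\sqrt S]+\mathbb P(S>1)\le4\,\mathbb E[1\wedge\sqrt S].
$$

*Hellinger distance.* Take $b=1/2$ and $\omega(s)=\mathbf 1\{s\le1\}$. Since $X_T\le1$,
$$
\mathbb EX_T\le\tfrac14+\mathbb E[1\wedge S]+\mathbb P(S>1)\le\tfrac14+2\,\mathbb E[1\wedge S].
$$
The inequality $2(1-y)\le(2-y)_+^2-1$ gives $\mathrm D_{\rm H}^2\le4\,\mathbb EX_T-1$, which finishes the proof. ∎

The cumulative reward lies in $[-T,T]$. Taking $g=1\wedge\sqrt{S(\pi_\star,\pi)}$ in Definition 2, we obtain for every algorithm $\pi$
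$$
|J(\pi)-J(\pi_\star)|\le2T\,\mathrm D_{\rm TV}(\mathbb P_\star,\mathbb P^\pi)\le8T\,\Psi\big(\mathsf d(\pi_\star,\pi)\big).\tag{7}
$$
This argument uses no property of $\pi_\star$. It holds for any target algorithm, with that algorithm's shift modulus.

## C Proofs in Section 3

By (7) and Lemma 9, it suffices to prove the bounds on $\mathsf d$ in Theorems 3 and 5. We also note that if $\theta_0$ covers $\theta$, then $\mathrm D_{\rm H}^2\le\mathrm{KL}$ gives
$$
S(\pi_\theta,\pi_{\theta_0})\le T(nT)^{-2}\le1/n.\tag{8}
$$

### C.1 Proof of Theorem 3

This step is the classical likelihood argument (van de Geer, 2000), also used by Lin, Bai and Mei. We apply it to the loss averaged over rounds. For a record, define
$$
\ell_\theta=\frac1T\sum_t\log\frac{\pi_\theta(\bar a_t\mid H_t)}{\pi_\star(\bar a_t\mid H_t)}.
$$
Convexity of the exponential gives, whatever the dependence among the labels,
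$$
\mathbb E_0e^{\ell_\theta/2}\le\frac1T\sum_t\mathbb E_0\sqrt{\frac{\pi_\theta(\bar a_t\mid H_t)}{\pi_\star(\bar a_t\mid H_t)}}=1-\frac{\mathbb E_0S(\pi_\star,\pi_\theta)}{2T}.
$$
In the same way, Assumption 1 gives $\mathbb E_0e^{-\ell_{\theta^*}}\le e^{\varepsilon_{\sf real}}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have both
$$
\sum_i\ell^i_\theta\le-\frac nT\,\mathbb E_0S(\pi_\star,\pi_\theta)+2\log\frac{2\mathcal N}\delta\quad\text{for all }\theta\in\Theta_0
$$
and
$$
\sum_i\ell^i_{\theta^*}\ge-n\varepsilon_{\sf real}-\log\frac2\delta .
$$
Let $\theta_0$ cover $\hat\theta$. Then $\sum_i\ell^i_{\theta_0}\ge\sum_i\ell^i_{\hat\theta}-1\ge\sum_i\ell^i_{\theta^*}-1$. Consequently,
$$
\mathbb E_0S(\pi_\star,\pi_{\theta_0})\le T\varepsilon_{\sf real}+\frac Tn\Big(3\log\frac{2\mathcal N}\delta+1\Big).
$$
Together with (8), this gives $\mathsf d(\pi_\star,\pi_{\hat\theta})\le cu$. ∎

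### C.2 Proof of Theorem 5

The bound $\varepsilon_{\rm H}\le T\varepsilon_{\sf real}$ follows from $\mathrm D_{\rm H}^2\le\mathrm{KL}$ and Jensen's inequality. If $n<B$, then $\mathsf d\le1\le cu$. We may therefore assume $n\ge B$, so that the block size satisfies $b=\lfloor n/B\rfloor\ge n/(2B)$.

Choose $\theta_0\in\Theta_0$ to minimize $e^2:=\mathbb E_0S(\pi_\star,\pi_{\theta_0})$. By (8), $e^2\le2\varepsilon_{\rm H}+2/n$. Fix $\theta'\in\Theta_0$ and consider $Z=Z(\theta_0,\theta')$. Define
$$
V=\sum_tI_t\Delta_t,\qquad v^2=v(\theta')^2=\mathbb E_0V.
$$
We have $\frac12\mathrm D_{\rm H}^2(p_t,p_t')\le\Delta_t\le1$. The stopping rule gives $1\wedge\sum_t\Delta_t\le V\le2$. Hence
$$
\mathsf d(\pi_{\theta_0},\pi_{\theta'})^2\le2v^2,\qquad\mathrm{Var}(V)\le2v^2.\tag{9}
$$

**Step 1: one round.** Put $q_t=\pi_\star(\cdot\mid H_t)$ and $e_t=\mathrm D_{\rm H}(q_t,p_t)$. The definitions give
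$$
\sum_ap_t\phi_t=-\Delta_t,\qquad\sum_ap_t\phi_t^2\le2\Delta_t,\qquad|\phi_t|\le1.
$$
Write $q_t-p_t=(\sqrt{q_t}-\sqrt{p_t})^2+2\sqrt{p_t}(\sqrt{q_t}-\sqrt{p_t})$. By Cauchy–Schwarz,
$$
\mu_t:=\sum_aq_t\phi_t\le-\Delta_t+e_t^2+2e_t\sqrt{2\Delta_t}\le-\tfrac12\Delta_t+5e_t^2 .
$$
Since $q_t\le2p_t+2(\sqrt{q_t}-\sqrt{p_t})^2$, we also have $\sum_aq_t\phi_t^2\le4\Delta_t+2e_t^2$.

**Step 2: one record.** Let $\xi_t=I_t(\phi_t(\bar a_t)-\mu_t)$. Because $I_t$ is a function of $H_t$, the variables $\xi_t/2$ satisfy the conditions of Definition 4. Step 1 then gives
$$
\mathbb E_0\Big(\sum_t\xi_t\Big)^2\le\kappa\,(4v^2+2e^2+4/n).
$$
Put $U=\sum_t\xi_t-(V-v^2)/2$. By Step 1 and (9),
$$
Z\le-\tfrac12v^2+5\sum_te_t^2+U,\qquad\mathbb E_0U=0,\qquad\mathbb E_0U^2\le9\kappa\,(v^2+e^2+1/n).
$$

**Step 3: one block.** By Markov's inequality, the block average of $\sum_te_t^2$ is at most $8e^2$ with probability at least $7/8$. By Chebyshev's inequality, with probability at least $7/8$ the block average of $U$ is at most
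$$
\sqrt{72\kappa(v^2+e^2+1/n)/b}\le\tfrac14(v^2+e^2+1/n)+72\kappa/b .
$$
Thus, with probability at least $3/4$, the block average of $Z$ is at most $-v^2/4+\Gamma$, where $\Gamma=41e^2+73\kappa/b$.

**Step 4: the tournament.** By Hoeffding's inequality, the median violates this bound with probability at most $e^{-B/8}\le\delta/\mathcal N$. So, with probability at least $1-\delta$,
$$
\widehat Z(\theta_0,\theta')\le-\tfrac14v(\theta')^2+\Gamma\quad\text{for all }\theta'\in\Theta_0 .
$$
On this event, (4) gives $\widehat Z(\tilde\theta,\theta_0)\le\max_{\theta'}\widehat Z(\theta_0,\theta')\le\Gamma$. The score is antisymmetric and $B$ is odd, so $\widehat Z$ is antisymmetric. It follows that
$$
-\Gamma\le\widehat Z(\theta_0,\tilde\theta)\le-\tfrac14v(\tilde\theta)^2+\Gamma .
$$
Hence $v(\tilde\theta)^2\le8\Gamma$. By (9), $\mathsf d(\pi_\star,\pi_{\tilde\theta})\le e+4\sqrt\Gamma\le cu$. ∎

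### C.3 Proof of Proposition 6

**Part (a).** For $s<t$, the variable $\xi_s$ is a function of $(H_t,\bar a_1,\dots,\bar a_{t-1})$. Given these variables, $\xi_t$ has mean zero. So the $\xi_t$ are orthogonal.

**Part (b).** Put $\eta=1/(nT^2)$. Split $\xi_t=\xi_t'+\xi_t''$, where $\xi_t'$ is supported on abstention and $\xi_t''$ on prediction. Cauchy–Schwarz on the good event gives
$$
\mathbb E_0\Big(\sum_t\xi_t'\Big)^2\le K\sum_t\mathbb E_0\xi_t^2+T^2\eta .
$$
At a history where the rule predicts, $\xi_t$ is centered. The predicted label therefore contributes no more to $\mathbb E_0[|\xi_t|\mid H_t]$ than all other labels together. It follows that $\mathbb E_0(\xi_t'')^2\le\mathbb E_0|\xi_t''|\le2\eta$, and so $\mathbb E_0(\sum_t\xi_t'')^2\le2T^2\eta$. Combining the two bounds,
$$
\mathbb E_0\Big(\sum_t\xi_t\Big)^2\le2K\sum_t\mathbb E_0\xi_t^2+6/n .
$$

**Part (c).** Constants in this part may depend on $(d,A)$. Put $\iota=\log(2nT)$. Since $\kappa\le T$, we may assume $\iota\le T$. Let $a_{t,1},\dots,a_{t,A}$ be the offered actions. For every unit vector $x$ and every context algorithm,
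$$
\mathbb E_0[\langle x,a_t\rangle^2\mid w,D_{t-1}]\ge\mathbb E\min_k\langle x,a_{t,k}\rangle^2=:c_0>0.
$$
Apply Azuma's inequality entrywise. With probability at least $1-\eta/2$, for all $t\le T$,
$$
\lambda_{\min}\Big(\sum_{s<t}a_sa_s^\top\Big)\ge c_0(t-1)-C\sqrt{t\iota},\qquad
\Big\|\sum_{s<t}a_s(r_s-\langle a_s,w\rangle)\Big\|_2\le C\sqrt{t\iota}.
$$
For a large enough $C_1$, the least-squares estimate $\hat w_t$ computed from $D_{t-1}$ then satisfies $\|\hat w_t-w\|_2\le\tau_t:=C_1\sqrt{\iota/t}$ for all $t\ge C_1\iota$.

Let the rule predict the best action under $\hat w_t$ if $t\ge C_1\iota$ and that action leads by more than $2\tau_t$. Otherwise let it abstain. On the event above, it makes no mistake. On the same event, an abstention at $t\ge C_1\iota$ implies that two offered actions have true means within $4\tau_t$.

Given $w$, these near-ties are independent across rounds. Each has probability at most $C\tau_t$, because a coordinate of a uniform point on the sphere has bounded density when $d\ge3$. By a Chernoff bound, with probability at least $1-\eta/2$ there are at most $C(\sqrt{T\iota}+\iota)$ of them. Part (b) now applies with $K\le C'\sqrt{T\iota}$. ∎

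### C.4 Proof of Proposition 7

Minkowski's inequality gives
$$
\sqrt{\mathbb E^\pi F}\le\sqrt{\mathbb E_\star F}+\sqrt{F_{\max}}\,\mathrm D_{\rm H}(\mathbb P_\star,\mathbb P^\pi).
$$
By Lemma 10 and a change of measure on $\{W\le C\}$,
$$
\mathrm D_{\rm H}^2(\mathbb P_\star,\mathbb P^\pi)\le8\,\mathbb E_\star[1\wedge S(\pi_\star,\pi)]\le8\big(C\,\mathsf d(\pi_\star,\pi)^2+\mathbb P_\star(W>C)\big).
$$
Square the first inequality and substitute the second. ∎

## D Proofs in Section 4

Section D.1 constructs the instances, and Section D.2 verifies their properties. Sections D.3 and D.4 bound the performance of an arbitrary learner in parts (a) and (b). Section D.5 chooses the parameters.

### D.1 Construction

**Parameters.** Fix $u\in(0,1]$, an odd integer $m\le T/8$, a power of two $k\ge1$, and an integer $Y\ge1$. Set
$$
\gamma=\frac1{2\sqrt m},\qquad q=\frac{\psi(u)}{72},\qquad p=\frac{u^2}{144},\qquad\beta=\frac pq\le\frac12 .
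$$
The last inequality holds because $\psi(u)\ge u$. Let $\ell=m$ in part (a) and $\ell=2m$ in part (b). Put $L=T-\ell-2\ge T/2$.

Let $f_1,\dots,f_k:[k]\to\{\pm1\}$ be the rows of a Hadamard matrix. Regard them as functions on $\mathcal X=[k]\times[Y]$ that ignore the second coordinate. They are orthonormal for the inner product $\langle\cdot,\cdot\rangle$ of the uniform distribution on $\mathcal X$.

- In part (a), an instance is indexed by $f\in\mathcal F=\{\pm f_1,\dots,\pm f_k\}$ and an arbitrary table $\rho:\mathcal X\to\{\pm1\}$.
- In part (b), $Y=1$ and an instance is indexed by $f\in\{0,f_1,\dots,f_k\}$.

**Prior.** An environment is determined by $(x,z_1,\dots,z_\ell,\zeta)$. With probability $1-q$, $x$ is a special symbol $\emptyset$, and the other variables play no role. Otherwise $x$ is uniform on $\mathcal X$, each $z_i$ is a sign with conditional mean $\gamma f(x)$, and $\zeta$ is an independent uniform sign.

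In the *tied* version, all the $z_i$ are equal. In the *free* version, they are independent given $x$. Let $\nu$ be the number of independent signs among them, so $\nu=1$ or $\nu=\ell$. Part (b) uses only the tied version.

**Dynamics.** The state consists of $x$ and all previous actions. In each of the first $\ell+2$ rounds, the agent chooses a sign and receives reward zero. We call the first action the *gate*, the next $\ell$ actions the *votes* $b_1,\dots,b_\ell$, and the last the *guess* $\hat\zeta$. A trajectory is *live* if $x\ne\emptyset$ and the gate is $+1$.

The remaining $L$ rounds have a single action. Each pays zero on a trajectory that is not live. On a live trajectory, each pays
$$
r=\frac15\Big[G+\hat\zeta\zeta\Big(2-G+\frac{\#\{i:b_i=z_i\}}\ell\Big)\Big]\in[-1,1].\tag{10}
$$
Here $G=\rho(x)\sigma_1$ in part (a), and $G=\sigma_1\sigma_2$ in part (b). The sign $\sigma_1$ is the majority of the first $m$ votes, and $\sigma_2$ is the majority of the next $m$.

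**Expert.** The gate label is $+1$. On a live trajectory, the vote labels are $z_1,\dots,z_\ell$ and the guess label is $\zeta$. On other trajectories, all these labels are $+1$.

**Context algorithm.** At $x=\emptyset$, it chooses gate $+1$. At $x\in\mathcal X$, it chooses gate $+1$ with probability $\beta(x)$. In part (b), $\beta(x)=\beta$. In part (a),
$$
\beta(x)=\begin{cases}3\beta/4,&\rho(x)=f(x),\\ 3\beta/2,&\rho(x)=-f(x).\end{cases}
$$
After the gate, it plays uniformly on live trajectories and plays $+1$ on the others.

### D.2 Properties of the instances

**The labels are optimal actions.** The coefficient of $\hat\zeta\zeta$ in (10) is positive, so $\zeta$ is the unique optimal guess. With that guess, $r=\frac15(2+\#\{i:b_i=z_i\}/\ell)>0$. Thus $z_i$ is the unique optimal vote at every live state, and $+1$ is the unique optimal gate at every $x\in\mathcal X$. At all other states, every action is optimal. Each instance is therefore a DPT instance.

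**Reduced expert and values.** Up to the guess, the history is independent of $(z,\zeta)$ given $x$. The reduced expert, denoted $\pi^f$, therefore chooses gate $+1$. On live trajectories, it casts independent votes of mean $\gamma f(x)$ and guesses uniformly. Elsewhere it plays $+1$. It does not depend on $\rho$. We write $\pi^{\rm null}$ for the case $f=0$.

For every algorithm, the term containing $\zeta$ in (10) has mean zero. Hence
$$
J(\pi)=\frac L5\,\mathbb E^\pi[\mathbf 1\{\text{live}\}\,G].\tag{11}
$$

Let $\mu$ be the mean of the majority of $m$ independent signs of mean $\gamma$. The majority is the likelihood-ratio test between means $\gamma$ and $-\gamma$, so $\mu$ equals the total variation distance between the two product laws. Using $\mathrm D_{\rm TV}\ge\frac12\mathrm D_{\rm H}^2$,
$$
\mu\ge1-(1-\gamma^2)^{m/2}\ge1-e^{-1/8}\ge1/9 .
$$

**Label correlation.** Only the vote and guess labels are random given the history. The guess term in Definition 4 is orthogonal to all the others. Thus $\kappa\le\ell$ in the tied version. In the free version, $\kappa=1$ by Proposition 6(a).

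**Shift modulus.** The two trajectory laws agree on $\{x=\emptyset\}$. On live trajectories, $W=\beta(x)^{-1}\prod_i(1+\gamma f(x)b_i)$. Since $\ell\gamma^2\le1/2$,
$$
\mathbb E_0[W^2\mathbf 1\{\text{live}\}]\le\frac{4q}{3\beta}(1+\gamma^2)^\ell\le\frac{9q}{4\beta}=\Big(\frac{\psi(u)}{4u}\Big)^2 .
$$
For $0\le g\le1$ with $\mathbb E_0g^2\le s^2$, Cauchy–Schwarz therefore gives
$$
\mathbb E_\star g\le s+\min\Big\{q,\frac{s\,\psi(u)}{4u}\Big\}\le s+\frac{\psi(s)}4 .
$$
The last step uses concavity of $\psi$ when $s\le u$, and monotonicity when $s\ge u$. If $\sqrt2s\le1$, the right side is at most $(1/\sqrt2+1/4)\psi(s)\le\psi(s)$. Otherwise $\psi(s)=1$. Hence $\Psi\le\psi$ in every instance.

In the next two sections we assume
$$
\nu nu^2\le m\log(2k/\delta),\quad\text{so that}\quad I:=\frac{2\nu np}m\le\frac1{72}\log\frac{2k}\delta .\tag{12}
$$
All laws of the data are taken to include the learner's internal randomness.

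### D.3 The gap in part (a)

We show that if $Y$ is large enough in terms of $n$ and $\delta$, then every learner has $J(\pi^f)-J(\hat\pi)\ge Lq\mu/60$ with probability at least $\delta$ on some instance. Suppose that some learner violates this claim.

**Step 1: the logged rewards conceal $f$.** Fix $f\in\mathcal F$. Draw the entries of $\rho$ independently, with $\Pr(\rho(x)=f(x))=2/3$. For a record at $x\in\mathcal X$,
$$
\Pr(\text{live},\ \rho(x)=f(x)\mid x)=\tfrac23\cdot\tfrac34\beta=\tfrac\beta2,\qquad
\Pr(\text{live},\ \rho(x)=-f(x)\mid x)=\tfrac13\cdot\tfrac32\beta=\tfrac\beta2 .
$$
Let $Q_f$ be the law of $n$ independent records generated as in Section D.1, with two changes. The gate is $+1$ with probability $\beta$ at each $x\in\mathcal X$, and a fresh uniform sign replaces $\rho(x)$ in (10). Define $Q_{\rm null}$ in the same way, with $f=0$.

Condition on the $n$ values of $x$. If no point of $\mathcal X$ is repeated, the data law averaged over $\rho$ coincides with $Q_f$. The two laws are therefore within $n^2/Y$ in total variation.

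Under $Q_f$, only the signs $z_i$ in live records depend on $f$, and a record is live with probability $p$. For two signs with means in $[-\gamma,\gamma]$, we have $\mathrm{KL}\le\chi^2\le4\gamma^2/(1-\gamma^2)\le2/m$. Consequently,
$$
\mathrm{KL}(Q_f\|Q_{-f})\le I,\qquad\mathrm{KL}(Q_f\|Q_{\rm null})\le I.\tag{13}
$$

**Step 2: a good algorithm correlates with $f$.** For $x\in\mathcal X$, let $\varphi(x)=\mathbb E^{\hat\pi}[\mathbf 1\{\text{live}\}\sigma_1\mid x]\in[-1,1]$. This function is determined by $\hat\pi$, since transitions are deterministic and the early rewards vanish. The corresponding function for $\pi^f$ is $\mu f$. By (11),
$$
J(\pi^f)-J(\hat\pi)=\frac{Lq}5\langle\rho,\mu f-\varphi\rangle=\frac{Lq}5\Big(\frac{\mu-\langle f,\varphi\rangle}3+\Xi\Big),
$$
where $\Xi=\langle\rho-f/3,\ \mu f-\varphi\rangle$.

Condition on the data and the learner's randomness. At points of $\mathcal X$ absent from the data, the entries of $\rho$ remain independent with mean $f(x)/3$. These points contribute to $\Xi$ a centered term of variance at most $4/Y$. The other points contribute at most $3n/Y$ in absolute value.

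Choose $Y$ so large that $n^2/Y\le\delta/2$ and $\Pr(|\Xi|>\mu/12)\le\delta/2$. This choice does not depend on the learner.

Let $E_f=\{\langle f,\varphi\rangle>\mu/2\}$. If $E_f$ fails and $|\Xi|\le\mu/12$, the gap is at least $Lq\mu/60$. Our supposition and Step 1 therefore imply
$$
Q_f(E_f^c)\le2\delta\quad\text{for every }f\in\mathcal F .
$$

**Step 3: the data cannot produce this correlation.** The events $E_f$ and $E_{-f}$ are disjoint. By (6) and (13), $4\delta\ge\frac12e^{-I}$. Since $\delta\le1/16$,
$$
I\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta\ge\log2 .
$$
By Bessel's inequality, at most $4/\mu^2\le324$ of the events $E_f$ hold simultaneously. So some $f\in\mathcal F$ has $Q_{\rm null}(E_f)\le324/(2k)$. For this $f$ we have $Q_f(E_f)\ge1/2$, and (6) gives $I\ge\frac12\log(2k/324)-\log2$. Thus
$$
\log(2k)\le2I+11\log2\le13I.
$$
Adding the two bounds gives $\log(2k/\delta)\le17I$, which contradicts (12).

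### D.4 The gap in part (b)

The context algorithm does not depend on $f$. By (11), neither does the function $J$. Moreover, $J(\pi^{\rm null})=0$ and $J(\pi^{f_j})=Lq\mu^2/5$.

We show that every learner has absolute gap at least $Lq\mu^2/10$ with probability at least $\delta$ on some instance. Suppose otherwise, and let $Q_{\rm null},Q_{f_1},\dots,Q_{f_k}$ now denote the data laws of these instances. The event $E=\{J(\hat\pi)>Lq\mu^2/10\}$ then satisfies
$$
Q_{\rm null}(E)\le\delta,\qquad Q_{f_j}(E)\ge1-\delta\quad\text{for all }j.
$$
As in (13), $\mathrm{KL}(Q_{f_1}\|Q_{\rm null})\le I$. By (6), $I\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$.

Relative to the null instance, one record has likelihood ratio $1+\mathbf 1\{\text{live}\}\gamma f_j(x)z_1$. Let $\bar Q=k^{-1}\sum_jQ_{f_j}$. Orthonormality gives
$$
\chi^2(\bar Q\|Q_{\rm null})=\frac1{k^2}\sum_{j,j'}\big(1+p\gamma^2\langle f_j,f_{j'}\rangle\big)^n-1\le\frac{e^{np\gamma^2}}k\le\frac{e^I}k .
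$$
On the other hand, $\mathrm D_{\rm TV}(\bar Q,Q_{\rm null})\ge1-2\delta\ge7/8$, so this divergence exceeds $2$. Hence $I\ge\log(2k)$. Together the two bounds give $\log(2k/\delta)\le3I$, which contradicts (12).

### D.5 Proof of Theorem 8

Since $L\ge T/2$, $\mu\ge1/9$ and $q=\psi(u)/72$, both gaps above are at least $cT\psi(u)$. It remains to choose parameters that satisfy (12) and the constraints of the theorem.

**Case 1: $\kappa_0\log(N/\delta)/n\ge T\varepsilon$.** Use the tied version. Let $m$ be the largest odd integer at most $\kappa_0\wedge(T/8)$. Let $k$ be the largest power of two with $2k\le N$. Set
$$
u^2=1\wedge\frac{m\log(2k/\delta)}n,
$$
so that (12) holds.

Let the class consist of the reduced experts of all the instances. It has at most $2k\le N$ members, and Assumption 1 holds with zero error. In part (a), $\kappa\le m\le\kappa_0$. In part (b), $\kappa\le T=\kappa_0$. Finally, $m\ge\kappa_0/24$ and $\log(2k)\ge\frac12\log N$, so $u^2\ge1\wedge(u_0^2/96)$.

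**Case 2: $\kappa_0\log(N/\delta)/n<T\varepsilon$.** Use the free version in part (a), so that $\kappa=1$. Use the tied version in part (b). Let $m$ be the largest odd integer at most $T/8$, and set
$$
u^2=1\wedge m\varepsilon\ge1\wedge(u_0^2/48).
$$
Choose $k$ large enough for (12).

Let the class be $\{\pi^{\rm null}\}$. In a vote round, the expectation in Assumption 1 is at most
$$
1+\gamma^2\,\mathbb P_0(\text{live})\le1+\tfrac32p\gamma^2\le1+u^2/m\le e^\varepsilon .
$$
In every other round it equals one. So Assumption 1 holds with $\varepsilon_{\sf real}=\varepsilon$.

In both cases, $u\ge(1\wedge u_0)/10$. Since $\psi$ is concave and nondecreasing with $\psi(1)=1$, we have $\psi(u)\ge\psi(u_0)/10$. This proves both parts of the theorem. ∎
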